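# Analytic Pulse Shapes for which One Noise-Free Network of Spiking Neurons Computes Every Causal Function in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study noise-free networks of spiking neurons with real-valued parameters. We construct a piecewise analytic postsynaptic potential and one finite network that computes *every* causal function on bit streams with a constant number of spikes per bit. The function is selected by a single real weight, and the pulse shape does not depend on it. The pulse has finitely many pieces, each analytic up to and including its endpoints, and it can be arbitrarily close to a triangular pulse. For piecewise linear pulses the same task is known to require exponentially many spikes. If delays are unrestricted and the inhibitory pulse is the negative of the excitatory one, the pulse can be analytic on its whole closed support and arbitrarily close to any given continuous pulse of bounded support.

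## 1 Introduction and Basic Definitions

A network of spiking neurons can hold a real number in the time difference between two spikes. The operations that it can apply to such numbers are determined by the shape of its postsynaptic potentials. Maass, 1996, showed that one rising and one falling linear segment of the excitatory pulse suffice for addition, subtraction, comparison and multiplication by constants. He deduced that for each $d$ some finite network simulates all $d$-tape Turing machines in real time. He also showed that one finite network computes any function on bit strings when it is given suitable real weights. That network reads a look-up table sequentially from a weight, and so takes exponential time. In this article we ask how far these two results can be improved by a small change of the pulse.

Earlier work suggests that little can be gained. Step-shaped pulses are weaker than sloped ones (Maass and Ruf, 1999). For piecewise linear pulses, the VC-dimension of a fixed network is polynomial in the number of spikes (Maass, 1995), so most functions need exponentially many spikes. Recurrent analog nets with real weights behave similarly (Siegelmann and Sontag, 1994). Their VC-dimension grows at most linearly with the input length for piecewise polynomial activation functions, and at most quadratically for the standard sigmoid (Koiran and Sontag, 1998).

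Analytic functions are known to escape such bounds if they may be evaluated on an *unbounded* domain, where they can interpolate an infinite table (Sontag, 1992; Moore, 1998). A pulse of finite duration with finitely many analytic pieces does not offer this possibility. Analytic functions on compact intervals generate an o-minimal structure (van den Dries, 1986). Hence a program of bounded length that uses them has finite VC-dimension (Macintyre and Sontag, 1993), and it cannot carry out look-ups in tables of unbounded size.

We show that nevertheless all restrictions on the computational power disappear for suitable pulses of this kind. One network computes every causal function with a bounded number of spikes between each input bit and its answer. Thus the exponential time in Maass's second result becomes real time. With real weights, the dependence of the network on $d$ in his first result also disappears. By comparison, no fixed number of tapes suffices for real-time simulations among Turing machines (Aanderaa, 1974).

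The proof runs unboundedly many look-ups concurrently, on different time scales, in a fixed set of registers. It borrows the erasure of a value by recomputation from Bennett, 1973. The use of occupied memory that is restored afterwards comes from Buhrman et al., 2014. Hierarchies of time scales in simulations go back at least to Hennie and Stearns, 1966.

**Definition of a Spiking Neuron Network (SNN).** We use the continuous-time model of Maass, 1996. An SNN is a finite directed graph of *neurons* and *synapses*, with designated input and output neurons. Each synapse $\langle u,v\rangle$ has a weight $w_{u,v}\in[0,1]$, a delay $\Delta_{u,v}$, and a pulse $\varepsilon_{u,v}\in\{\varepsilon^E,\varepsilon^I\}$. The excitatory pulse (EPSP) $\varepsilon^E\ge0$ and the inhibitory pulse (IPSP) $\varepsilon^I\le0$ vanish on $(-\infty,0]$. If $F_u$ is the set of firing times of $u$, the potential of $v$ is

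$$P_v(t)=\sum_{\langle u,v\rangle}\ \sum_{s\in F_u} w_{u,v}\,\varepsilon_{u,v}(t-s-\Delta_{u,v}).$$

A non-input neuron that last fired at time $s$ fires next at $\inf\{t>s:P_v(t)\ge\Theta(t-s)\}$, where $\Theta$ is the *threshold-function*. Before its first firing the threshold is $\Theta(0)$.

Except in section 3, delays lie in a prescribed interval $[\Delta_{\min},\Delta_{\max}]$ with $0\le\Delta_{\min}<\Delta_{\max}$. A weight above 1 stands for an assembly of neurons that fire together and share this weight equally.

**Definition of real-time computation.** Any map $\Phi:\{0,1\}^*\to\{0,1\}$ defines a *causal function*, which answers the $t$-th bit of an input stream $b_1b_2\ldots$ with $\Phi(b_1\ldots b_t)$. An SNN *computes $\Phi$ in real time $r$* if, on every stream and for every $t$, it gives this answer and at most $r$ spikes occur from one input to the next.

**Input- and Output-Conventions**

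An input bit is presented by the firing of one of two groups of input neurons. The answer is signalled in the same way by output neurons. The next input follows the answer after a fixed time.

**Notation**

For $\Psi:\{0,1\}^*\to\{0,1\}$ and a word $u$ we define $\Psi_u$ by $\Psi_u(w)=\Psi(uw)$. A function is *analytic on a closed interval* if its restriction to that interval extends analytically to a neighbourhood of it. A pulse is *piecewise analytic* if its support can be divided into finitely many intervals, on each of which it agrees with a function that is analytic on the closure. We call a real trigonometric polynomial $g$ of period 1 *alternating* if it has only odd frequencies, that is, if $g(x+\frac12)=-g(x)$.

**Structure of this Article**

Section 2 states the assumptions on the pulses and proves the main theorem. Section 3 treats pulses that consist of a single analytic piece. Section 4 discusses the scope of the results.

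## 2 Real-Time Computation of Arbitrary Causal Functions by Networks of Spiking Neurons

We start from the **basic assumptions** of Maass, 1996. We omit his rationality conditions, which serve only to obtain rational weights. All constants named in (1)–(5) are positive.

(1) $\Theta\ge\Theta(0)>0$, $\Theta=\infty$ on $(0,\tau_{ref})$, and $\Theta=\Theta(0)<\infty$ on $[\tau_{end},\infty)$, where $\tau_{ref}<\tau_{end}$.

(2) $\varepsilon^E$ attains its maximum and vanishes on $[\sigma_3,\infty)$.

(3) $\varepsilon^E$ is linear with positive slope on $[\sigma_1-L,\sigma_1+L]$.

(4) $\varepsilon^E$ is linear with negative slope on $[\sigma_2-L,\sigma_2+L]$, where $\sigma_1<\sigma_2<\sigma_3$.

(5) $\varepsilon^I$ is negative exactly on $(0,\tau_3)$, non-increasing on $[0,\tau_1]$, and non-decreasing on $[\tau_2,\tau_3]$, where $\tau_1<\tau_2<\tau_3$.

We will construct one entire function $f$ of period 1, real on $\mathbf R$, with $|f|\le1$ and $|f'|\le1$ on $\mathbf R$. For $\rho>0$ let $\gamma_\rho$ be the inverse of $z\mapsto z+\frac\rho2 f(z/\rho)$. Then $\gamma_\rho$ is increasing and analytic on $\mathbf R$, and $\gamma_\rho(z)-z$ has period $\rho$. Our additional assumption asks for three short curved segments.

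(6) $L\le\tau_{ref}$, and there is a $\rho\in(0,L/64]$ with the following property. For each of the three functions $\phi(z)=z^2,\ -z^2,\ \gamma_\rho(z)$ there are reals $\sigma,\alpha,\beta$ and $\kappa>0$ such that $\varepsilon^E(\sigma+z)=\alpha+\beta z+\kappa\phi(z)$ for $|z|\le L$.

**Theorem 2.1** *There is an entire function $f$ as above for which the following holds.*

*(a) If $\varepsilon^E,\varepsilon^I,\Theta$ satisfy (1)–(6), then there are a constant $r$ and a finite SNN $\mathcal N$ with real parameters and one adjustable weight, such that every $\Phi:\{0,1\}^*\to\{0,1\}$ is computed by $\mathcal N$ in real time $r$ for some value of that weight.*

*(b) Functions that satisfy (1)–(5) can be made to satisfy (1)–(6), with a smaller $L$, by adding to $\varepsilon^E$ an arbitrarily small, continuous, piecewise analytic function supported in its rising segment.*

The **proof** occupies subsections 2.1 to 2.9. In subsections 2.1 to 2.7 we construct $f$ together with a register machine that uses it. The last two subsections implement this machine by spiking neurons.

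The machine runs *jobs* on levels $1,2,3,\ldots$. A job obtains from a job on the next higher level an approximate description of the future behaviour of $\Phi$. It updates this description by a table look-up, which takes longer on higher levels. Meanwhile the lower levels must keep working in the same registers. A job therefore multiplies the previous contents of its registers by a tiny number and places its own data on top. The main difficulty is to remove these data *exactly* afterwards, although they depend on far more input bits than the job has time to read.

### 2.1 Register Machines and Codes

An *$f$-machine* has a finite program, finitely many real registers and finitely many real constants. In one operation it can add, subtract, multiply, divide by a non-zero number, compare, or evaluate $f$ at a point of $[-1,2]$. Its work on the input bit $b_t$ is called *step $t$*. Until subsection 2.7, time is measured in steps.

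At the beginning of step $t$ our machine updates two registers $H$ and $U$ to the values

$$H_t=\frac{H_{t-1}+b_t}{17}=\sum_{n=1}^{t}b_{t+1-n}17^{-n},\qquad U_t=17^{2t}.$$

For all $t$ and $D$ we have

$$17^D H_{t+D}=H_t+M,\qquad\text{where }M=\sum_{n=1}^{D}b_{t+n}17^{n-1}\text{ is an integer.}\tag{A}$$

Fix an enumeration $w_1,w_2,\ldots$ of $\{0,1\}^*$. We encode a map $\Psi$, and a natural number $\lambda=\sum_{n\ge1}\lambda_n2^{n-1}$ with bits $\lambda_n$, by

$$\langle\Psi\rangle=2\sum_{n\ge1}\Psi(w_n)17^{-n}\in[0,\tfrac18],\qquad [\lambda]=4\sum_{n\ge1}\lambda_n17^{-n}\in[0,\tfrac14].$$

Let $h=\sum_{n\ge1}h_n17^{-n}$ with bits $h_n$. Then $h+\langle\Psi\rangle+[\lambda]$ lies in $[0,\frac7{16}]$, and its $n$-th digit in base 17 is $h_n+2\Psi(w_n)+4\lambda_n\le7$. Each of these bits is therefore a continuous function on the set of all such sums.

The constant $\langle\Phi\rangle$ will be the only part of the machine that depends on $\Phi$. For a given input stream we write $\Phi^s$ for $\Phi_{b_1\ldots b_s}$.

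### 2.2 A Library of Tables in One Entire Function

**Lemma 2.2** *Let $g_0,g_1,\ldots$ be alternating trigonometric polynomials with*

$$|g_m(\zeta)|\le1\quad\text{for all complex }\zeta\text{ with }|\operatorname{Im}\zeta|\le4^m.\tag{B}$$

*Then $f(x)=\sum_{m\ge0}2^{-m-1}g_m(2^mx)$ is entire, has period 1, and satisfies $|f|,|f'|\le1$ on $\mathbf R$. Moreover*

$$g_m(x)=\sum_{l=0}^{2^{m+1}-1}(-1)^l f\big(2^{-m}(x+l/2)\big).\tag{C}$$

**Proof.** On any horizontal strip, the $m$-th term is bounded by $2^{-m-1}$ for all large $m$. On the strip $|\operatorname{Im}x|\le1$ this holds for all $m$. Hence $f$ is entire, $|f|\le1$ on that strip, and Cauchy's estimate gives $|f'|\le1$ on $\mathbf R$.

Formula (C) is the classical roots-of-unity filter. The sum $\sum_l(-1)^le^{2\pi i\nu l/2^{m+1}}$ equals $2^{m+1}$ if the integer $\nu$ is an odd multiple of $2^m$, and 0 otherwise. So exactly the $m$-th term of $f$ survives. ∎

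Suppose that a register $X$ holds $x\in[-1,1]$. By (C) the machine can add $\pm g_m(x)$ to another register without using any further register. For each $l$ it halves $X$ $m$ times, adds $\pm f(X)$ to the other register, doubles $X$ $m$ times, and adds $\frac12$ to $X$. At the end it subtracts these halves again. This takes $O((m+1)2^m)$ operations, *whatever the degree of $g_m$*.

The $g_m$ will be chosen in subsections 2.4 and 2.6. Any trigonometric polynomial satisfies (B) after multiplication by a small positive constant.

### 2.3 Time Scales and the Look-up Module

Put $\ell_j=2^{k3^j}$ for $j\ge0$, where $k$ is a sufficiently large integer constant. Thus $\ell_j=\ell_{j-1}^3$. The *slots of level $j\ge1$* are the odd multiples of $\ell_{j-1}$. Different levels have disjoint slots, and all slots of levels above $j$ are multiples of $\ell_j$.

A job of level $j$ has three registers $X,A,B$. It executes at most one *instruction* in each slot of its level. An instruction is an assignment from a fixed finite repertoire, and it costs $O(1)$ operations.

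**Lemma 2.3** *Let $\tau$ be a slot of level $j$, let $m\le5j+2$, and let $X$ hold a number $y$ with $|y|<\frac12$. A sequence of instructions that starts at $\tau$ and ends before $\tau+\ell_j/4$ can add $g_m(y+H_\tau)$ to $A$, add $g_{m+1}(y+H_\tau)$ to $B$, and return $X$ to the value $y$. The same holds with subtraction in place of addition. The sequence depends neither on $y$ nor on the input.*

**Proof.** At time $\tau$ we add $H$ to $X$. In the following $O(64^j)$ slots we update $A$ and $B$ as in subsection 2.2. It remains to remove $H_\tau$ from $X$, although $H$ has changed in the meantime.

At the next slot $\tau'$ we execute $X\leftarrow XU$. At the slot $\tau''=2\tau'-\tau$ we execute $X\leftarrow H-X/U$. Put $D=\tau''-\tau$. Since $U_{\tau'}/U_{\tau''}=17^{-D}$, equation (A) shows that now

$$X=H_{\tau+D}-17^{-D}(y+H_\tau)=17^{-D}(M-y),$$

where $M$ has $D$ digits in base 17, each 0 or 1.

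We next execute $D$ times the instruction "multiply $X$ by 17, and subtract 1 if the result is at least $\frac12$". Suppose that $X=17^{-n}(M_n-y)$, where $M_n$ consists of the lowest $n$ digits of $M$. Then $17X$ is the leading digit of $M_n$ plus $17^{-(n-1)}(M_{n-1}-y)$. The absolute value of this remainder is $|y|<\frac12$ for $n=1$, and at most $\frac1{16}+\frac1{34}$ for $n>1$. Hence each instruction removes exactly one digit. We arrive at $X=-y$ and change the sign.

Consecutive slots are $2\ell_{j-1}$ steps apart, so $D=O(64^j\ell_{j-1})$. The whole sequence takes $O(64^j\ell_{j-1}^2)$ steps. For large $k$ this is less than $\ell_j/4$ for all $j\ge1$. ∎

### 2.4 Construction of the Tables

Put $\theta_j=\ell_j/2+\ell_{j-1}$ and $N_j=17^{4\ell_j}$. Let $K_j$ be the compact set of all sums $h+\langle\Psi\rangle+[\lambda]$ with $\lambda<\ell_{j+2}$. Define

$$T_j\big(h+\langle\Psi\rangle+[\lambda]\big)=\langle\Psi_u\rangle,\qquad\text{where }u=h_{\theta_j+\lambda}\ldots h_{\theta_j+2}h_{\theta_j+1}.$$

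Each digit of the value depends on finitely many digits of the argument, so $T_j$ is continuous on $K_j$. For $0\le s^*\le s$ with $s-s^*<\ell_{j+2}$ the definition gives

$$T_j\big(H_{s+\theta_j}+\langle\Phi^{s^*}\rangle+[s-s^*]\big)=\langle\Phi^s\rangle.\tag{D}$$

Since $K_j\subseteq[0,\frac7{16}]$, every continuous function on $K_j$ extends to a continuous function $g$ on $\mathbf R$ with $g(x+\frac12)=-g(x)$. The Fejér means of $g$ are alternating and converge uniformly to $g$.

We choose tolerances $\delta_j\in(0,\frac1{32})$ inductively. Let $\delta_1$ be so small that any number within $\delta_1$ of $\langle\Psi\rangle$ determines $\Psi$ on all words of length at most $4\ell_1$, by a fixed finite set of comparisons.

Given $\delta_j$, we approximate $T_j$ and the constant 1 by alternating trigonometric polynomials $P_j$ and $Q_j$, so that $Q_j>\frac12$ and $|P_j/Q_j-T_j|<\delta_j$ on $K_j$. By compactness there is a $\delta_{j+1}$ such that

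$$Q_j(x')+\beta>0\quad\text{and}\quad\left|\frac{P_j(x')+\alpha}{Q_j(x')+\beta}-T_j(x)\right|<\delta_j\tag{E}$$

whenever $x\in K_j$, $|x'-x|\le2\delta_{j+1}$ and $|\alpha|,|\beta|\le\delta_{j+1}$.

We set $g_0=\dots=g_4=0$, and for $j\ge1$

$$g_{5j}=\eta_jP_j,\qquad g_{5j+1}=\eta_jQ_j,\qquad g_{5j+2}(x)=g_{5j}(N_jx),\qquad g_{5j+3}(x)=g_{5j+1}(N_jx).$$

All four are alternating, because $N_j$ is odd. We choose $\eta_j\in(0,1]$ so small that they satisfy (B). The remaining entries are $g_{5j+4}(x)=\omega_j\cos2\pi x$, with numbers $\omega_j>0$ that will be fixed in subsection 2.6.

### 2.5 Jobs

A job of level $j$ has a *start* $s$, which is a multiple of $\ell=\ell_j$. It is *alive* during $(s,s+8\ell)$, and its slots are the slots of level $j$ in this interval. It also has a reference time $s^*$ with $0\le s-s^*<\ell_{j+2}$.

The job writes only to its own registers $X,A,B$. It reads in addition $H$, $U$, a register that holds a number $\omega>0$, and two *source registers* $A^*,B^*$. With $\tau=s+\theta_j$, which is a slot, its program is as follows.

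1. Before $\tau$, multiply $X$, $A$ and $B$ by $\omega$. Then add $A^*/B^*+[s-s^*]$ to $X$. Call the resulting value $y$.
2. Starting at $\tau$, apply Lemma 2.3 with $m=5j$ and addition.
3. Multiply $X$ by $U$ at time $\tau+\ell$, and divide it by $U$ at time $\tau+3\ell$.
4. Starting at $\tau+4\ell$, apply Lemma 2.3 with $m=5j+2$ and subtraction.
5. Divide $X$ by $U$ at time $\tau+5\ell$, and multiply it by $U$ at time $\tau+7\ell$.
6. Execute the inverses of the instructions of part 1 in reverse order.

To add $[\lambda]$ for a number $\lambda$ with $n$ bits, the job executes $X\leftarrow17X+4\lambda_p$ for $p=1,\ldots,n$ and then divides $n$ times by 17. Parts 1 and 6 thus need $O(\log\ell_{j+2})$ slots, which take fewer than $\ell/4$ steps for large $k$. Hence the six parts fit into the life of the job in the stated order.

**Lemma 2.4** *Suppose that, while the job is alive, nothing else changes its registers, and $\omega,A^*,B^*$ are constant. Suppose further that $|A^*/B^*-\langle\Phi^{s^*}\rangle|\le\delta_{j+1}$, and that the initial contents $X_0,A_0,B_0$ of its registers have absolute values at most $\eta_j\delta_{j+1}/\omega$. Then:*

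*(i) During $[s+\ell,s+4\ell]$ the registers $A,B$ are constant, $B>0$, and $|A/B-\langle\Phi^s\rangle|<\delta_j$.*

*(ii) At the end of the job, $X,A,B$ hold exactly $X_0,A_0,B_0$.*

**Proof.** We have $y=\omega X_0+A^*/B^*+[s-s^*]$, so $|y|\le\frac18+\frac14+2\delta_{j+1}<\frac12$. The number $x'=y+H_\tau$ lies within $2\delta_{j+1}$ of the point

$$x=H_\tau+\langle\Phi^{s^*}\rangle+[s-s^*]\in K_j.$$

After part 2 we have

$$A=\eta_j\big(P_j(x')+\omega A_0/\eta_j\big),\qquad B=\eta_j\big(Q_j(x')+\omega B_0/\eta_j\big).$$

These registers are not changed again before part 4. So (i) follows from (D) and (E).

Part 3 replaces $y$ by $y/N_j$. By (A) with $D=4\ell$, part 4 subtracts from $A$ the number

$$g_{5j+2}\big(y/N_j+H_{\tau+4\ell}\big)=g_{5j}\big(y+N_jH_{\tau+4\ell}\big)=g_{5j}(y+H_\tau+M)=g_{5j}(x').$$

Here the $4\ell$ input bits that arrived in between have dropped out, because $M$ is an integer. The same calculation applies to $B$. Thus part 4 cancels part 2 exactly. Part 5 restores $X=y$, and part 6 then restores the initial contents. ∎

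### 2.6 Sharing a Fixed Set of Registers

*Stage $i\ge1$* is responsible for the answers at the times $t\in[4\ell_i,4\ell_{i+1})$. It consists of the following jobs on the levels $1,\ldots,i$.

- For each such $t$, it contains the job of level 1 whose start $s$ satisfies $\ell_1\le t-s<2\ell_1$. We say that this job *serves* $t$.
- With each job of level $j<i$ and start $s$, it contains the job of level $j+1$ whose start $s^*$ satisfies $\ell_{j+1}\le s-s^*<2\ell_{j+1}$. This is the *parent*. Its start is the reference time of the child, and its registers $A,B$ are the source registers of the child.
- Jobs of level $i$ have $s^*=0$. Their source registers are two read-only registers that hold $\langle\Phi\rangle$ and 1.

Jobs of one stage with the same level and start are identified. Since $2\sum_{j\le i}\ell_j<3\ell_i$, all jobs of stage $i$ live within $(\ell_i,5\ell_{i+1})$. The life of a child of level $j$ lies in $[s^*+\ell_{j+1},s^*+4\ell_{j+1}]$, where Lemma 2.4 (i) applies to its parent.

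We take the registers of all jobs of the stage from a *pool* of 400 registers, subject to the following rule.

(R) The three registers of a job $J$ are distinct and differ from its source registers. They also differ from the registers and the source registers of every other job, of the same or a higher level, that has a slot during the life of $J$.

This rule can be satisfied greedily, from level $i$ downwards and by increasing start within each level. Let $J$ have level $j$. At most 15 jobs of level $j$, including $J$, overlap with $J$. The life of $J$ contains 7 multiples of $\ell_j$, and each of them is a slot of at most 8 jobs of a higher level. So at most $5(15+56)=355$ registers are excluded. The source registers of all jobs of level $j$ are known before this level is treated. Conflicts with the own registers of later jobs of level $j$ are avoided when those jobs are treated.

All jobs of stage $i$ use $\omega=\omega_i$, which we now fix. Consider a register of a job that satisfies the hypotheses of Lemma 2.4. After its multiplication by $\omega$ it has absolute value at most 1. Until its final division by $\omega$ it undergoes at most $8\ell_i$ instructions. Each of them turns a value $v$ into one of absolute value at most $17^{10\ell_{i+1}}(|v|+4)$. So its contents during this time are bounded by a number $\Lambda_i$ that depends only on $i$. The only property of $f$ used in this bound is $|f|\le1$. We choose $\omega_i>0$ so small that $g_{5i+4}$ satisfies (B) and

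$$\omega_i\Lambda_i\le\min_{1\le j\le i}\eta_j\delta_{j+1}.\tag{F}$$

This completes the definition of $f$. It does not involve $\Phi$.

**Lemma 2.5** *Let all jobs of stage $i$ run together on a pool that initially holds zeros. Then conclusion (i) of Lemma 2.4 holds for each job of level 1, and at the end the pool holds zeros again.*

**Proof.** Let $\mathcal R_j$ be the run in which only the jobs of levels at least $j$ are executed. In $\mathcal R_{i+1}$ the pool stays zero. We prove the following statements by downward induction on $j$.

- In $\mathcal R_j$ every job of level $j$ satisfies the hypotheses of Lemma 2.4.
- A register that does not currently belong to a living job of level $j$ has the same content in $\mathcal R_j$ as in $\mathcal R_{j+1}$.
- All contents of the pool in $\mathcal R_j$ have absolute value at most $\Lambda_i$.

Consider a job $J$ of level $j$. By (R), no instruction of $\mathcal R_{j+1}$ reads or changes its registers during its life. Their contents in $\mathcal R_{j+1}$ are bounded by $\Lambda_i$. The source registers of $J$ are constant in $\mathcal R_{j+1}$ during its life, and their quotient is within $\delta_{j+1}$ of $\langle\Phi^{s^*}\rangle$. For $j=i$ this holds by definition, and for $j<i$ it is Lemma 2.4 (i) for the parent. By (F), Lemma 2.4 applies when $J$ is run in isolation from these contents.

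Now modify $\mathcal R_{j+1}$ by giving the registers of each such $J$, during its life, the values from its isolated run. By (R), jobs of level $j$ that are alive together have disjoint registers, so this is well defined. We check that the modified run executes all instructions of $\mathcal R_j$ correctly. By (R), instructions of higher levels meet no modified register, and instructions of level $j$ meet no modified source register. By Lemma 2.4 (ii), the registers of $J$ agree with $\mathcal R_{j+1}$ again when $J$ ends. Hence the modified run is $\mathcal R_j$, and the three statements follow.

The first statement for $j=1$ gives the first claim. The second statement for all $j$ gives the second claim. ∎

### 2.7 Construction of the Register Machine

**Proposition 2.6** *There is an $f$-machine which, given the constant $\langle\Phi\rangle$, computes the causal function $\Phi$. Its number of operations per step is bounded independently of $\Phi$, of the input, and of the step.*

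**Proof.** The machine has one pool and one register for $\omega$ for the even stages, and the same for the odd stages. During $(\ell_i/2,\ell_i)$ it computes $\omega_i=g_{5i+4}(0)$ by (C), with a spare register and one instruction per step. There is enough time for these $O(64^i)$ instructions. Stage $i-2$, if it exists, has ended before $5\ell_{i-1}<\ell_i/2$.

At a time $t\in[4\ell_i,4\ell_{i+1})$ the machine forms $A/B$ for the job of stage $i$ that serves $t$. By Lemma 2.5 this number is within $\delta_1$ of $\langle\Phi^s\rangle$, where $t-s<2\ell_1$. The last $4\ell_1$ input bits are kept in the finite control. By the choice of $\delta_1$, boundedly many comparisons yield

$$\Phi^s(b_{s+1}\ldots b_t)=\Phi(b_1\ldots b_t).$$

For $t<4\ell_1$ the machine uses $\langle\Phi\rangle$ directly.

It remains to tell the machine what to do at step $t$. At most 17 instructions are due: eight for each pool, and one for the preparation of $\omega$. List these instructions with the names of their registers. Add the names of the two registers used for the answer, and the number $t-s$ (with $s=0$ for $t<4\ell_1$). This list ranges over a finite set, which we identify with $\{0,\ldots,q-1\}$. Its value $a_t$ depends neither on the input nor on $\Phi$.

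We store the sequence of lists in the constant $\sum_t2a_t(2q)^{-t}$. In each step the machine removes the next $a_t$ by one multiplication, at most $q$ comparisons and one subtraction. ∎

### 2.8 Modules for Division and for the Function $f$

From now on, time is the continuous time of an SNN. We use the following modules, which Maass, 1996, constructs under (1)–(5). The numbers in parentheses refer to that article.

- A pacemaker, and oscillators that store a phase relative to it and can be stopped and restarted (2.3).
- Delay modules for arbitrary constant phase shifts. Inhibition modules that give an arbitrarily strong and long inhibition, with an arbitrarily fast onset or an arbitrarily fast end (2.2).
- Synchronization modules and an arbitrary finite control (2.4, 2.5, 2.8).
- Modules that add and compare phases in $[0,L/4]$, and subtract the smaller from the larger. For each $\beta>0$, a module that multiplies phases in $[0,\min(L/2,L/(2\beta))]$ by $\beta$ (2.6 and section 3).
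- A module that produces any desired phase in $[0,L/2]$ from one adjustable weight (2.9).

Each use of a module takes bounded time. We store a number $x\in[-4,4]$ as the phase $\rho(x+4)$. Constant offsets are absorbed by delays. So the listed modules provide constants, comparisons, sums, differences, halving and doubling within this range.

We add two modules. Each has one neuron $v$ and a reference time $t^*$ that is fixed relative to the pacemaker. Let $|a|\le4\rho$, and suppose that a spike arrives $a$ later than its nominal time. By (3) and (4), suitable delays and weights let it contribute to $P_v(t^*+z)$, for $|z|\le L/2$, any positive multiple of $z-a$ or of $-(z-a)$, plus a positive constant.

By (6), it can likewise contribute any positive multiple of $(z-a)^2$, $-(z-a)^2$ or $\gamma_\rho(z-a)$, plus a constant. For this we cancel the term $\beta(z-a)$ by a further EPSP, triggered by the same spike, in a linear segment. None of the constants depends on $a$.

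For stored numbers $x$ and $y$ we form in this way, up to an additive constant $C$, the potentials

$$E_{\rm div}(z)=(z+\rho x)^2-(z-\rho x)^2+4\rho\big((z-\rho y)-z\big)=4\rho\,(xz-\rho y),$$

$$E_f(z)=\gamma_\rho(z)+(z-\rho x)-z=\gamma_\rho(z)-\rho x.$$

We may assume $C>0$, since we can add a rising and a falling EPSP whose slopes cancel. After multiplying all weights by $\Theta(0)/C$, the excitatory potential is at least $\Theta(0)$ exactly where the displayed function is non-negative.

For $x>0$ and $|y/x|\le4$, the function $E_{\rm div}$ is increasing and has its zero at $z=\rho y/x$. For $x\in[-1,2]$, the function $E_f$ is increasing and has its zero at $z=\rho(x+f(x)/2)$. Both zeros lie in $(-L/4,L/4)$.

We add inhibition modules that prevent all firing caused by these EPSPs for $|z|\ge L/2$, and that have no effect for $|z|\le L/4$. We space the uses of the module so that all earlier pulses have ended and the threshold has returned to $\Theta(0)$. Inhibition only lowers the potential, so $v$ first fires exactly at the zero. It does not fire again, because $L\le\tau_{ref}$. Its spike restarts an oscillator, which then holds $y/x$, respectively $x+f(x)/2$. From the latter we obtain $f(x)$ by a subtraction and a doubling.

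Two divisions also give the product of numbers $x,y\in[-1,1]$, since

$$xy=\frac{x}{1/(y+2)}-2x.$$

### 2.9 Construction of $\mathcal N$

The registers of the $f$-machine hold unbounded numbers. We represent each of them as $a/b$ by two stored numbers with $|a|\le1$ and $0<b\le1$. Sum, product and reciprocal are then represented by

$$\Big(\frac{ab'+a'b}{2},\frac{bb'}2\Big),\qquad(aa',bb'),\qquad(b\operatorname{sgn}a,|a|).$$

The sign of $a/b$ is that of $a$. To apply $f$ we compute $x=a/b\in[-1,2]$ with the division module and store $(f(x),1)$.

Thus every operation of the machine from Proposition 2.6 requires boundedly many uses of modules. The finite control directs them as in Maass, 1996. After the first input spike has started the pacemaker, the network loads its constants in bounded time. It obtains $\langle\Phi\rangle$ from the adjustable weight. Each step then takes bounded time. By the refractory period in (1), it involves boundedly many spikes. This proves part (a).

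For part (b), let $L_0$ be the constant in (3) and (4). Put $L=\min(L_0/8,\tau_{ref})$ and $\rho=L/64$. On the intervals of radius $L$ around $\sigma_1+2L$, $\sigma_1+4L$ and $\sigma_1+6L$ we add to $\varepsilon^E$ the functions

$$\kappa(z^2-L^2),\qquad\kappa(L^2-z^2),\qquad\kappa\big(\gamma_\rho(z)-z-\gamma_\rho(0)\big),$$

where $z$ is measured from the respective centre. Each is analytic and vanishes at $z=\pm L$. For small $\kappa>0$ the pulse remains increasing on these intervals, so it stays non-negative and its maximum is unchanged. Conditions (1)–(6) now hold. This completes the proof of Theorem 2.1. ∎

The on-line behaviour of any deterministic machine with binary inputs and outputs is a restriction of a causal function. This gives our first corollary.

**Corollary 2.7** *Under (1)–(6), the network $\mathcal N$, with a suitable real weight, simulates in real time any deterministic machine with binary inputs and outputs. This includes random access machines, and Turing machines with any number of tapes of any dimension. Neither the size of $\mathcal N$ nor its number of spikes per bit depends on the machine.*

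Presenting arguments and values in a self-delimiting code gives the first statement of the next corollary. The second is immediate from Theorem 2.1.

**Corollary 2.8** *Under (1)–(6), the network $\mathcal N$, with a suitable real weight, computes any $F:\{0,1\}^*\to\{0,1\}^*$ with $O(1+|x|+|F(x)|)$ spikes on input $x$. As this weight varies, $\mathcal N$ shatters $\{0,1\}^n$ with $O(n)$ spikes. Its VC-dimension on these inputs is therefore $2^n$.*

## 3 A Variation of the Construction for Pulses with a Single Analytic Piece

The pulses of section 2 are assembled from several pieces. We now remove the interior break points, and with them the linear segments.

**Theorem 3.1** *Let $\Theta$ satisfy (1), let $\varepsilon_0\ge0$ be continuous on $\mathbf R$ with support in $[0,\sigma]$, and let $\delta>0$. There is a continuous pulse $\varepsilon$ with $|\varepsilon-\varepsilon_0|<\delta$ that is analytic on $[0,\sigma]$, positive on $(0,\sigma)$ and zero elsewhere, and that has the following property. If arbitrary positive delays are allowed, then the conclusion of Theorem 2.1 (a) holds for $\varepsilon^E=\varepsilon$ and $\varepsilon^I=-\varepsilon$. The adjustable parameter is a common factor of several weights.*

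**Proof.** We first approximate $\varepsilon_0$ within $\delta/2$ on $[0,\sigma]$ by a polynomial $p(x)=x(\sigma-x)q(x)$ of degree $n\ge3$, with $q>0$ on $[0,\sigma]$. To find $q$, divide $\max(\varepsilon_0-\delta/4,0)$ by $x(\sigma-x)$, add a small positive constant, and apply the Weierstrass theorem.

Put $L=\min(\sigma/8,\tau_{ref})$. Choose $\rho\le L/64$ so that $\sigma/2$ is a multiple of $\rho$ and $2(n+1)\rho\le\sigma/8$. Put $h=\sqrt2\rho$, and write $D_a\phi(x)=\phi(x+a)-\phi(x)$.

The function $\psi(z)=\gamma_\rho(z)-z$ is analytic and has period $\rho$, so its Fourier coefficients decay exponentially. Moreover $|e^{2\pi i\nu\sqrt2}-1|\ge c/|\nu|$ for some $c>0$ and all integers $\nu\ne0$. We divide the $\nu$-th coefficient by $(e^{2\pi i\nu\sqrt2}-1)^{n+1}$ and adjust the constant term. This gives a real analytic function $\chi$ of period $\rho$ with

$$D_h^{\,n+1}\chi=\psi-\bar\psi,\qquad\chi(0)=0,$$

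where $\bar\psi$ is the mean of $\psi$.

Let $\varepsilon=p+\kappa\chi$ on $[0,\sigma]$, and $\varepsilon=0$ elsewhere. For small $\kappa>0$ this pulse is within $\delta$ of $\varepsilon_0$, is positive on $(0,\sigma)$, and has simple zeros at both ends. In particular $-\varepsilon$ satisfies (5).

On $I=[3\sigma/8,5\sigma/8]$ we have

$$D_\rho^m\varepsilon=D_\rho^mp\quad(1\le m\le n),\qquad D_h^{\,n+1}\varepsilon=\kappa(\psi-\bar\psi).$$

The functions $D_\rho^mp$ span all polynomials of degree less than $n$. Write $z=x-\sigma/2$, and consider any one of the five functions $z,\ -z,\ z^2,\ -z^2,\ \gamma_\rho(z)$. Add a constant that makes it positive on $I$. The result agrees on $I$ with a linear combination $\phi$ of translates of $\varepsilon$, and $\phi$ is supported in $[-\sigma/8,\sigma]$.

The function $\varepsilon(x+5\sigma/8)+\varepsilon(x-5\sigma/8)$ vanishes on $I$ and is positive on the rest of $[-\sigma/8,\sigma]$. Since $\phi$ is continuous and positive on $I$, adding a large multiple of this function makes $\phi$ non-negative everywhere without changing it on $I$.

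We translate the five resulting functions far to the right, so that their supports are disjoint and appear in the listed order. Their sum has the form

$$\tilde\varepsilon(x)=\sum_{m=1}^{K}a_m\,\varepsilon(x-d_m),\qquad d_m>0.$$

By splitting terms we may assume $|a_m|\le1$. The functions $\tilde\varepsilon,-\varepsilon,\Theta$ satisfy (1)–(6). Let $\mathcal N$ be the network that Theorem 2.1 provides for them, with $\Delta_{\min}>0$.

Replace each neuron of $\mathcal N$ by $K$ copies. For an excitatory synapse $\langle u,v\rangle$ with weight $w$ and delay $\Delta$, connect the $m$-th copy of $u$ to every copy of $v$ with weight $w|a_m|$ and delay $\Delta+d_m$. This synapse has the pulse $\varepsilon$ or $-\varepsilon$ according to the sign of $a_m$. For an inhibitory synapse, connect the first copy of $u$ to every copy of $v$ with the original parameters.

By induction over the firing times, every copy has the same potential and the same spikes as its original. The new network therefore computes the same causal functions in real time $Kr$. ∎

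## 4 Conclusion

We have shown that an arbitrarily small piecewise analytic change of the EPSP turns the exponential-time universality of Maass's networks into real-time universality. This is optimal up to the constant $r$, since every answer requires a spike. Consequently the upper bounds that are known for piecewise linear pulses have no analogue that covers all piecewise analytic pulses. Proposition 2.6 gives the corresponding statement for real register machines with one analytic function on a compact interval. For such machines, o-minimality does not restrict which causal functions can be computed with bounded delay.

The results concern the exact model. The adjustable weight carries $2^n$ bits of information about the inputs of length $n$, the constant $r$ is enormous, and the cancellations tolerate no timing noise. The pulses are specially constructed, although they contain no information about the function that is computed. We make no claim about standard shapes such as the alpha function. We do not know whether, for such a shape, one fixed network can simulate Turing machines with any number of tapes in real time.
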